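\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HG}{H^1_{\Gamma_0}(\Omega)}
\newcommand{\D}{\mathcal{D}}

\title{A short proof of controllability via boundary traction
for a linear system with persistent memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wave equation with a scalar memory term of convolution type is controlled
by a square integrable traction on a part of the boundary. Suppose that the
equation without memory is exactly controllable in the energy space in time
$\tau$. We give a short proof that the equation with memory is then exactly
controllable in every time $T>\tau$, for any locally integrable kernel. This
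contains a theorem of Pandolfi, who assumed in addition that the kernel is
continuous and that the system is controllable via the boundary deformation.
The main step reduces the regularity of unobservable solutions to an
elementary estimate for the equation $y''-\sigma^2y=g$.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$ be a bounded region with $C^2$ boundary. We
study the following model from linear viscoelasticity:
\begin{equation}\label{eq:system}
w''=\Delta w+bw+\int_0^tK(t-s)w(s)\dd s\qquad\text{in }\Omega\times(0,T),
\end{equation}
\begin{equation}\label{eq:data}
w(0)=w_0,\quad w'(0)=w_1,\qquad w=0\ \text{ on }\Gamma_0,\qquad
\partial_\nu w=f\ \text{ on }\Gamma_1 .
\end{equation}
The traction $f$ is the control, and $w_f$ is the corresponding solution. The
case $b=0$, $K=0$ is the \emph{associated wave equation}, whose solution is
called $u_f$. When $f=0$ we write $\psi$ for $w$ and $\phi$ for $u$.

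We work under three assumptions.
\begin{enumerate}
\item $\partial\Omega$ is the union of the disjoint relatively open sets
$\Gamma_0$ and $\Gamma_1$. The set $\Gamma_0$ may be empty.
\item $b$ is a real constant and $K\in L^1(0,T)$ is real valued.
\item The associated wave equation is controllable in a time $\tau>0$: for
every $(\xi,\eta)\in\HG\times L^2(\Omega)$ there is
$f\in L^2(0,\tau;L^2(\Gamma_1))$ such that the solution with zero initial data
satisfies $u_f(\tau)=\xi$, $u_f'(\tau)=\eta$.
\end{enumerate}
Here $\HG$ is the space of the $H^1$ functions which vanish on $\Gamma_0$.
Geometric conditions which imply Assumption~3 can be found
in~\cite{LT,Komornik}. They play no role below.

Pandolfi~\cite[Theorem~5]{P18} proved that
\eqref{eq:system}--\eqref{eq:data} is controllable in
$\HG\times L^2(\Omega)$ in every time
\[
T>T_0=2\inf_{x_0\in\mathbb{R}^d}\ \sup_{x\in\Omega}|x-x_0| .
\]
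His hypotheses are that $K$ is continuous, that $\Gamma_0\neq\emptyset$, that
Assumption~3 holds for every $\tau>T_0$, and that \eqref{eq:system} is
controllable in every time larger than $T_0$ by a \emph{Dirichlet} control on
$\Gamma_1$. His theorem follows from the next one, with any $\tau\in(T_0,T)$.

We call a control \emph{smooth} if it is a finite sum of products
$\rho(t)v(x)$, where $\rho\in\D(0,T)=C_c^\infty(0,T)$ and $v$ is the
restriction to $\Gamma_1$ of a function in $C^\infty(\mathbb{R}^d)$.

\begin{Theorem}\label{th:main}
Let Assumptions 1--3 hold and let $T>\tau$. Given $(w_0,w_1)$ and $(\xi,\eta)$
in $\HG\times L^2(\Omega)$, there is $f\in L^2(0,T;L^2(\Gamma_1))$ such that
\[
w_f(T)=\xi,\qquad w_f'(T)=\eta .
\]
Moreover, $f$ can be chosen as the $L^2$ limit of smooth controls $f_k$ for
which $(w_{f_k}(T),w_{f_k}'(T))\to(\xi,\eta)$ in $\HG\times L^2(\Omega)$.
\end{Theorem}

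\begin{Remark}
A square integrable traction need not produce a solution of finite energy. For
this reason controllability is defined in~\cite{P18} as surjectivity of the
\emph{closure} of the map which sends smooth controls to final states. The
last sentence of Theorem~\ref{th:main} gives controllability in this sense.
\end{Remark}

Like~\cite{P18}, we use the compactness/uniqueness method, which Yan~\cite{Yan}
and Kim~\cite{Kim} applied to equations with memory. The difficulty is to show
that an uncontrolled solution which vanishes on $\Gamma_1\times(0,T)$ is zero.
Without memory, the space $N$ of the initial data of such solutions is shown
to be invariant under the generator of the evolution. If nontrivial, it then
contains an eigenvector (see~\cite{BLR}, and~\cite{DO} for an abstract
version). That argument uses invariance under time translations, which
\eqref{eq:system} does not have.

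In~\cite{P18} the elements of $N$ are shown to gain one derivative, by means
of a Picard expansion of high order and a lemma on Riesz--Fischer sequences.
The conclusion is then drawn from the Dirichlet controllability theorem for the
system with memory. The argument also calls on the sharp regularity theory of
the Neumann problem, on boundary estimates for the eigenfunctions and on the
growth rate of the eigenvalues. None of these ingredients is needed here.
Besides Assumption~3, we use only Rellich's theorem, the trace inequality in
$H^1(\Omega)$ and textbook functional analysis.

We prove that $N$ is invariant under the \emph{Laplacian}, which commutes with
the memory term. The algebraic side of this idea is known from the moment
method, where a vanishing series is differentiated twice in order to multiply
its coefficients by the eigenvalues. See Pandolfi~\cite{P14,P15} and, closest
to our argument, Green and Liu~\cite[Proposition~3]{GL}. In these works the
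differentiation is justified by Riesz sequence estimates. These require a
two-sided observation inequality, which is not available for traction control,
as both~\cite{P18} and~\cite{GL} point out. Our contribution is a different
justification (Lemma~\ref{le:key}): the boundary trace of the Yosida
regularization of an element of $N$ solves an equation in the time variable
alone, and this gives two derivatives in one step.

Section~\ref{sec:solutions} defines the solutions and their traces.
Section~\ref{sec:wave} turns Assumption~3 into an inequality for the system
with memory. Theorem~\ref{th:main} is proved in Section~\ref{sec:proof}.

\subsection{Notations, spaces and operators}

All the spaces are real. Let $U=L^2(\Gamma_1)$, with norm $|\cdot|_U$, and let
$\gamma:\HG\to U$ be the trace on $\Gamma_1$. Let $A$ be the selfadjoint
operator in $L^2(\Omega)$ defined by the form
$\int_\Omega(|\nabla v|^2+v^2)\dd x$ on $\HG$. Thus $A=I-\Delta$, with the
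homogeneous boundary conditions in~\eqref{eq:data}. By Rellich's theorem,
$L^2(\Omega)$ has an orthonormal basis $\{\varphi_n\}$ with
$A\varphi_n=\lambda_n\varphi_n$ and $1\le\lambda_n\to\infty$.

For real $s$, let $H_s$ be the space of the series $v=\sum v_n\varphi_n$ with
$|v|_s^2=\sum\lambda_n^sv_n^2<\infty$. Then $H_0=L^2(\Omega)$, $H_1=\HG$, and
$H_{-s}$ is the dual of $H_s$. In particular $\gamma^*:U\to H_{-1}$ is bounded.
The trace inequality~\cite[Theorem~1.5.1.10]{Grisvard} says that for every
$\epsilon>0$ there is $C_\epsilon$ such that
\begin{equation}\label{eq:trace}
|\gamma v|_U\le\epsilon|v|_1+C_\epsilon|v|_0,\qquad v\in H_1 .
\end{equation}

We put
\[
X=H_0\times H_{-1},\qquad Y=H_1\times H_0 ,
\]
and $\|\cdot\|$ without a subscript is the norm of $X$. Functions of $A$ act on
pairs componentwise. So $A^{-1/2}$ is compact in $X$, and the norm of $Y$ is
$\|A^{1/2}z\|$. The symmetric form
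\[
[p,z]=\langle p_1,z_0\rangle+\langle p_0,z_1\rangle,
\qquad p=(p_0,p_1),\quad z=(z_0,z_1),
\]
identifies each of the spaces $X$, $Y$ with the dual of the other.

Finally, for a continuous function $v$ with values in a Hilbert space, let
\[
(Mv)(t)=(b+1)v(t)+\int_0^tK(t-s)v(s)\dd s .
\]
The function $Mv$ is continuous and
\begin{equation}\label{eq:M}
|(Mv)(t)|\le m\sup_{0\le s\le t}|v(s)|,\qquad m=|b+1|+\|K\|_{L^1(0,T)} .
\end{equation}
The letter $C$ stands for constants which do not depend on the initial data,
nor on the regularization parameters $h$ and $\sigma$ used below.

\section{The solutions and their boundary traces}\label{sec:solutions}

The weak form of \eqref{eq:system}--\eqref{eq:data} is
\begin{equation}\label{eq:abstract}
w''+Aw=Mw+\gamma^*f,\qquad w(0)=w_0,\quad w'(0)=w_1 .
\end{equation}
The associated wave equation is the case $M=I$, so this section applies to it
as well. The operators $S(t)=A^{-1/2}\sin(tA^{1/2})$ are contractions from
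$H_s$ to $H_{s+1}$, strongly continuous in $t$, and \eqref{eq:abstract} is
equivalent to
\begin{equation}\label{eq:volterra}
w(t)=S'(t)w_0+S(t)w_1+\int_0^tS(t-s)\bigl(Mw+\gamma^*f\bigr)(s)\dd s .
\end{equation}
Let $(w_0,w_1)\in X$ and $f\in L^2(0,T;U)$. By \eqref{eq:M} and successive
approximations in $C([0,T];H_0)$, this Volterra equation has a unique solution,
and $(w,w')\in C([0,T];X)$ depends continuously on $(w_0,w_1)$ and $f$. The
Fourier coefficients of $w$ are the unique solutions, with the given initial
values, of the uncoupled equations
\begin{equation}\label{eq:modes}
w_n''+\lambda_nw_n=Mw_n+\langle f,\gamma\varphi_n\rangle_U .
\end{equation}
Hence $w$ coincides with the solution used in~\cite{P18}.

Let $\psi_z$ and $\phi_z$ be the uncontrolled solutions, with and without
memory, whose initial data are $z\in X$. By \eqref{eq:modes},
$\psi_{F(A)z}=F(A)\psi_z$ for every function $F$ such that $F(A)z\in X$.
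Therefore, if $A^{s/2}z\in X$, then $(\psi_z,\psi_z')$ is continuous in
$H_s\times H_{s-1}$ and
\begin{equation}\label{eq:energy}
|\psi_z(t)|_s\le C\|A^{s/2}z\|,\qquad 0\le t\le T .
\end{equation}

For $z\in X$ the function $\psi_z(t)$ is only in $L^2(\Omega)$, but its time
averages have a trace. Indeed, let $\rho\in\D(0,T)$ and
$\psi_z[\rho]=\int_0^T\rho(t)\psi_z(t)\dd t$. The equation gives
\begin{equation}\label{eq:average}
A\psi_z[\rho]=\int_0^T\bigl(\rho\,M\psi_z-\rho''\psi_z\bigr)\dd t ,
\end{equation}
so that $z\mapsto\psi_z[\rho]$ is continuous from $X$ to $H_2$.

\begin{Definition}
For $z\in X$, the trace $\gamma\psi_z$ is the $U$-valued distribution
$\rho\mapsto\gamma(\psi_z[\rho])$ on $(0,T)$.
\end{Definition}

This distribution depends continuously on $z\in X$. For $z\in Y$ it is the
usual trace and belongs to $C([0,T];U)$. If $Az\in X$ we can apply $\gamma$ to
\eqref{eq:average}, and we find
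\begin{equation}\label{eq:commute}
\gamma\psi_{Az}=M(\gamma\psi_z)-(\gamma\psi_z)''
\qquad\text{as distributions on }(0,T).
\end{equation}

Now let $w_0=w_1=0$ and let $\Lambda f=(w_f(T),w_f'(T))$. The operator
$\Lambda$ is bounded from $L^2(0,T;U)$ to $X$.

\begin{Lemma}\label{le:duality}
For $f\in L^2(0,T;U)$ and $z\in Y$ we have
\begin{equation}\label{eq:duality}
[\Lambda f,z]=\int_0^T\langle f(T-t),\gamma\psi_z(t)\rangle_U\dd t .
\end{equation}
If $f(t)=\rho(T-t)v$ with $\rho\in\D(0,T)$ and $v\in U$, then $\Lambda f\in Y$
and
\begin{equation}\label{eq:duality2}
[\Lambda f,z]=\langle v,\gamma(\psi_z[\rho])\rangle_U
\qquad\text{for every }z\in X .
\end{equation}
\end{Lemma}

\begin{proof}
Let $z$ have a finite Fourier expansion and let $\psi=\psi_z$. The derivative
of $\langle w'(t),\psi(T-t)\rangle+\langle w(t),\psi'(T-t)\rangle$ is
\[
\langle f(t),\gamma\psi(T-t)\rangle_U+\langle(Mw)(t),\psi(T-t)\rangle
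-\langle w(t),(M\psi)(T-t)\rangle .
\]
The last two terms cancel after integration on $(0,T)$, by Fubini's theorem.
This gives \eqref{eq:duality}, which extends to $z\in Y$ by density. When
$f(t)=\rho(T-t)v$, the right side of \eqref{eq:duality} equals that of
\eqref{eq:duality2}, which is a continuous functional of $z\in X$. Hence
$\Lambda f\in Y$, and \eqref{eq:duality2} holds on $X$.
\end{proof}

\section{The inequality inherited from the wave equation}\label{sec:wave}

From now on Assumption~3 is in force and $T>\tau$. We fix
\[
\delta=(T-\tau)/3,\qquad J=(\delta,T-\delta).
\]
The first lemma is the classical duality between control and
observation~\cite{DR}, written for the trace just defined.

\begin{Lemma}\label{le:wave}
If $z\in X$ and the restriction of $\gamma\phi_z$ to $J$ belongs to
$L^2(J;U)$, then $\|z\|\le C\|\gamma\phi_z\|_{L^2(J;U)}$.
\end{Lemma}

\begin{proof}
Every $p\in Y$ is reached by the wave equation at time $\tau$, with some
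control $f_p$. Formula \eqref{eq:duality}, for the wave equation on $(0,\tau)$,
gives
\[
|[p,z]|\le\|f_p\|_{L^2(0,\tau;U)}\|\gamma\phi_z\|_{L^2(0,\tau;U)},
\qquad z\in Y .
\]
So the set of the $z\in Y$ with $\|\gamma\phi_z\|_{L^2(0,\tau;U)}\le1$ is weakly
bounded in $X$. By the uniform boundedness principle it is bounded, that is,
\begin{equation}\label{eq:obsY}
\|z\|\le C\|\gamma\phi_z\|_{L^2(0,\tau;U)},\qquad z\in Y .
\end{equation}

Now let $z$ be as in the statement. For $0<h<\delta$ take a nonnegative
$\rho_h\in\D(0,h)$ with integral $1$, and put
\[
\phi^h(t)=\int_0^h\rho_h(s)\phi_z(\delta+t+s)\dd s,\qquad 0\le t\le\tau .
\]
Only times in $J$ occur in this integral, so
$\|\gamma\phi^h\|_{L^2(0,\tau;U)}\le\|\gamma\phi_z\|_{L^2(J;U)}$. The function
$\phi^h$ solves the uncontrolled wave equation. Its initial data are time
averages of $\phi_z$, so they belong to $Y$ by \eqref{eq:average}, and they
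converge in $X$ to $(\phi_z(\delta),\phi_z'(\delta))$ as $h\to0$. The
reversibility of the wave equation and \eqref{eq:obsY} give
\[
\|z\|\le C\|(\phi_z(\delta),\phi_z'(\delta))\|
\le C\|\gamma\phi_z\|_{L^2(J;U)} .\qedhere
\]
\end{proof}

The memory adds only a compact remainder to this inequality.

\begin{Lemma}\label{le:weak}
If $z\in X$ and the restriction of $\gamma\psi_z$ to $J$ belongs to
$L^2(J;U)$, then
\begin{equation}\label{eq:weak}
\|z\|\le C\bigl(\|\gamma\psi_z\|_{L^2(J;U)}+\|A^{-1/2}z\|\bigr).
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{eq:volterra}, the difference $r=\psi_z-\phi_z$ is
\[
r(t)=\int_0^tS(t-s)(M\psi_z-\phi_z)(s)\dd s .
\]
Hence $r\in C([0,T];H_1)$, and \eqref{eq:energy} with $s=0$ and $s=-1$ gives
$|r(t)|_1\le C\|z\|$ and $|r(t)|_0\le C\|A^{-1/2}z\|$. In particular
$\gamma\phi_z=\gamma\psi_z-\gamma r$ is square integrable on $J$. By
Lemma~\ref{le:wave} and \eqref{eq:trace},
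\[
\|z\|\le C\bigl(\|\gamma\psi_z\|_{L^2(J;U)}+\epsilon\|z\|
+C_\epsilon\|A^{-1/2}z\|\bigr),
\]
with $C$ independent of $\epsilon$. Choose $\epsilon=1/(2C)$.
\end{proof}

\section{The proof of controllability}\label{sec:proof}

Let
\[
N=\{z\in X:\ \gamma\psi_z=0\text{ on }(0,T)\}.
\]
The argument rests on the following lemma, which is proved at the end of the
section.

\begin{Lemma}\label{le:key}
There is a constant $C_0$ such that every $z\in N$ satisfies $Az\in N$ and
$\|Az\|\le C_0\|z\|$.
\end{Lemma}

\paragraph{The proof of Theorem~\ref{th:main}.}
\emph{Step 1: $N=\{0\}$.} If $z\in N$, then $\|A^kz\|\le C_0^k\|z\|$ for every
$k$ by Lemma~\ref{le:key}. So the Fourier coefficients of $z$ with
$\lambda_n>C_0$ are zero. Thus $N$ has finite dimension, and $A$ is a symmetric
operator on $N$.

Suppose $N\ne\{0\}$. Then $N$ contains $z=(z_0,z_1)\neq0$ with $Az=\lambda z$.
The solution $\psi_z$ belongs to $C^1([0,T];H_1)$ and has zero trace. Evaluating
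the trace and its derivative at $t=0$ gives $\gamma z_0=\gamma z_1=0$. Since
$\phi_z''=(1-\lambda)\phi_z$, each $\phi_z(t)$ is a linear combination of $z_0$
and $z_1$. So $\gamma\phi_z=0$, and Lemma~\ref{le:wave} gives $z=0$, a
contradiction.

\medskip
\emph{Step 2: removal of the compact remainder.} We claim that
\begin{equation}\label{eq:obs}
\|z\|\le C\|\gamma\psi_z\|_{L^2(0,T;U)}
\qquad\text{if }z\in X\text{ and }\gamma\psi_z\in L^2(0,T;U).
\end{equation}
Otherwise there is a sequence $\{z^k\}$ with $\|z^k\|=1$ and
$\gamma\psi_{z^k}\to0$ in $L^2(0,T;U)$. Passing to a subsequence, we can assume
that $\{A^{-1/2}z^k\}$ converges in $X$. Then \eqref{eq:weak}, applied to
$z^k-z^j$, shows that $\{z^k\}$ converges in $X$. The limit has norm $1$ and
belongs to $N$, which contradicts Step~1.

\medskip
\emph{Step 3: the control.} By \eqref{eq:energy} and the statement preceding
it, an uncontrolled solution which starts in $Y$ remains in $Y$. Subtracting
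it, we can assume $w_0=w_1=0$.

Let $\Lambda_0$ be the restriction of $\Lambda$ to the smooth controls. By
Lemma~\ref{le:duality} it is a densely defined operator from $L^2(0,T;U)$ to
$Y$. Since $\Lambda$ is continuous into the larger space $X$, the closure of the
graph of $\Lambda_0$ in $L^2(0,T;U)\times Y$ is contained in the graph of
$\Lambda$. So $\Lambda_0$ is closable, as was observed in~\cite{P18}, and its
closure $\overline{\Lambda}_0$ is a restriction of $\Lambda$.

Let $z\in X$ be in the domain of $\overline{\Lambda}_0^{\,*}=\Lambda_0^*$, and
let $g=\Lambda_0^*z\in L^2(0,T;U)$. By \eqref{eq:duality2},
\[
\langle v,\gamma(\psi_z[\rho])\rangle_U
=\int_0^T\rho(t)\langle v,g(T-t)\rangle_U\dd t
\]
for every $\rho\in\D(0,T)$ and every $v$ in a dense subspace of $U$. This means
that $\gamma\psi_z=g(T-\cdot)$, and \eqref{eq:obs} gives
$\|z\|\le C\|\Lambda_0^*z\|_{L^2(0,T;U)}$. A closed, densely defined operator
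between Banach spaces is surjective if its adjoint is bounded
below~\cite[Theorem~2.20]{Brezis}. Hence $\overline{\Lambda}_0$ maps onto $Y$.
This proves both assertions of the theorem.\qed

\paragraph{The proof of Lemma~\ref{le:key}.}
Let $z\in N$ and $\sigma>0$. We consider the Yosida regularization of $z$ and
the corresponding trace:
\[
z_\sigma=\sigma^2(\sigma^2+A)^{-1}z,\qquad y=\gamma\psi_{z_\sigma} .
\]
We have $\|z_\sigma\|\le\|z\|$ and $Az_\sigma=\sigma^2(z-z_\sigma)\in X$. In
particular $y\in C([0,T];U)$ and, by \eqref{eq:energy},
\begin{equation}\label{eq:ysup}
\|y\|_\infty:=\sup_{0\le t\le T}|y(t)|_U\le C\|A^{1/2}z_\sigma\| .
\end{equation}
Since $\gamma\psi_z=0$, the formula for $Az_\sigma$ gives
\begin{equation}\label{eq:Atrace}
\gamma\psi_{Az_\sigma}=-\sigma^2y .
\end{equation}
Comparing with \eqref{eq:commute}, we see that $y$ solves
\[
y''-\sigma^2y=My\qquad\text{on }(0,T).
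\]
So $y$ is of class $C^2$. For $t\in J$, we write the variation of constants
formula from $t$ to $t+\delta$ and from $t$ to $t-\delta$, and we add. The terms
with $y'(t)$ cancel:
\begin{multline*}
2\cosh(\sigma\delta)\,y(t)=y(t+\delta)+y(t-\delta)\\
-\int_{-\delta}^{\delta}\frac{\sinh\bigl(\sigma(\delta-|s|)\bigr)}{\sigma}\,
(My)(t+s)\dd s .
\end{multline*}
The kernel is nonnegative, with integral $2(\cosh(\sigma\delta)-1)/\sigma^2$,
and $\cosh(\sigma\delta)\ge\sigma^2\delta^2/2$. Together with \eqref{eq:M},
this gives
\begin{equation}\label{eq:interior}
\sigma^2|y(t)|_U\le\Bigl(\frac{2}{\delta^2}+m\Bigr)\|y\|_\infty,
\qquad t\in J .
\end{equation}

Now we apply \eqref{eq:weak} to $Az_\sigma$. By \eqref{eq:Atrace},
\eqref{eq:interior}, \eqref{eq:ysup} and the Cauchy--Schwarz inequality,
\begin{align*}
\|Az_\sigma\|&\le C\bigl(\|\sigma^2y\|_{L^2(J;U)}+\|A^{1/2}z_\sigma\|\bigr)\\
&\le C\|A^{1/2}z_\sigma\|\le C\|Az_\sigma\|^{1/2}\|z\|^{1/2}.
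\end{align*}
Hence $\|Az_\sigma\|\le C_0\|z\|$, where $C_0$ depends neither on $\sigma$ nor
on $z$. As $\sigma\to\infty$, the multipliers
$\sigma^2\lambda_n/(\sigma^2+\lambda_n)$ increase to $\lambda_n$. By monotone
convergence, $Az\in X$ and $\|Az\|\le C_0\|z\|$. Formula \eqref{eq:commute} now
applies to $z$ itself and gives $\gamma\psi_{Az}=0$, that is, $Az\in N$.\qed

\end{document}
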